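\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsthm,amsmath,hyperref,enumerate,algorithm}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathrm E}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Recovering Planted Partitions with Glauber Dynamics:\\ the $n^{2/3}$ Threshold and How to Reach $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the planted partition model with $k$ clusters of size $s=n/k$ and constant edge probabilities. Spectral algorithms recover the clusters once $s=\Omega(\sqrt n)$. We determine the corresponding exponent for Glauber dynamics, the Markov chain that relabels one random vertex at a time. With $k$ labels the exponent is $2/3$. If $s=\Omega((n^2\log n)^{1/3})$, then at a suitable fixed temperature the chain reaches the planted partition exactly, in polynomial time, from every initial state. If $n^\epsilon\le s\le n^{2/3-\epsilon}$, then at every temperature, including zero, some initial state keeps it away from all of the clusters for $\exp(n^{\Omega(1)})$ steps. Using fewer labels closes the gap: the same chain with two labels, applied recursively, recovers clusters of size $\Omega(\sqrt n)$. The positive results come from a second-order inequality for locally stationary distributions and need no mixing time bound.
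\end{abstract}

\section{Introduction and previous work}\label{intro}

In the planted partition model, $n$ vertices are divided into $k$ hidden clusters of size $s$. Two vertices are adjacent with probability $p$ if they share a cluster and with probability $q<p$ otherwise. For constant $p$ and $q$, convex programming finds the clusters when $s=\Omega(\sqrt n)$~\cite{CSX}. Cole, Friedland and Reyzin~\cite{CFR} showed that a simple spectral projection does so as well. No efficient algorithm is known for $s=o(\sqrt n)$.

How simple can an algorithm be and still reach $\sqrt n$? The obvious candidate uses no linear algebra. Give each vertex one of $k$ labels, and repeatedly let a random vertex choose a new label, favoring those that are common among its neighbors. This is Glauber dynamics. Depending on its temperature, it is the Gibbs sampler for the Bayesian posterior, a stage of simulated annealing, or greedy local search.

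Rigorous results on such chains mostly concern a bounded number of clusters. For $k=2$, Jerrum and Sorkin~\cite{JS} proved that the Metropolis algorithm finds the planted bisection when $p-q\ge n^{-1/6+\epsilon}$, and left open the range down to $n^{-1/2}$. Carson and Impagliazzo~\cite{CI} reached about $n^{-1/4}$ by hill-climbing. Liu, Mohanty, Raghavendra, Rajaraman and Wu~\cite{LMRRW} introduced locally stationary distributions, and used them to show that Glauber dynamics attains constant correlation with two planted communities at a large constant signal-to-noise ratio. Bhamidi et al.~\cite{BGH} proved an overlap gap property for the modularity objective.

More is known for a single planted clique. Jerrum~\cite{Jerrum} showed that the Metropolis chain on cliques has bad initial states when $s\le n^{1/2-\epsilon}$, and this is the first piece of evidence that \cite{CFR} cite for a barrier at $\sqrt n$. However, that chain also fails for almost linear $s$~\cite{CMZ}, while a different chain succeeds at $\sqrt n$ from a particular initial state~\cite{GJX}. First moment calculations of Gamarnik and Zadik~\cite{GZ} predict that local search over $s$-subsets is obstructed below $n^{2/3}$, and that searching over larger subsets removes the obstruction. For planted coloring, Angelini and Ricci-Tersenghi~\cite{ART} predict that a glass transition makes simulated annealing suboptimal.

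We prove a picture of this kind for planted partitions, with matching exponents.

\begin{thm}\label{thm:summary}
Fix $0<q<p\le1$ and $\epsilon>0$. There is a constant $c=c(p,q)$ for which the following hold.
\begin{enumerate}[(a)]
\item If $s\ge c(n^2\log n)^{1/3}$, there is a temperature at which Glauber dynamics with $k$ labels a.s.\ reaches the planted partition in polynomial time from every initial state.
\item If $n^\epsilon\le s\le n^{2/3-\epsilon}$, then for every temperature there is a.s.\ an initial state from which, for $\exp(n^{\Omega(1)})$ steps, no label is shared by more than $2\sqrt s$ vertices of one cluster.
\item If $s\ge c\sqrt n$, recursive bisection by Glauber dynamics with two labels, followed by counting neighbors, a.s.\ recovers the planted partition in polynomial time. The initial states are arbitrary.
\end{enumerate}
\end{thm}

So between $\sqrt n$ and $n^{2/3}$ the problem is easy, but no choice of temperature makes the chain with the correct number of labels reliable. Part (a) also holds when $p-q\to0$. For bounded $k$ it needs only $p-q\ge Cn^{-1/2}\log^{3/2}n$. For the heat-bath form of the chain, this covers every exponent left open in~\cite{JS}.

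The exponent $2/3$ comes from two conditions on the inverse temperature $\beta$. An uninformative labeling puts about $s/k$ vertices of each cluster in each class, so the clusters can destabilize it only if $\beta s/k\gtrsim1$. A vertex's number of neighbors in a class fluctuates by about $\sqrt s$, so noise can freeze the chain if $\beta\sqrt s\gg1$. There is room between these conditions when $s\gg k^2$, that is, when $s\gg n^{2/3}$. With two labels the conditions become $1/s\lesssim\beta\lesssim1/\sqrt n$.

Part (b), like Jerrum's theorem, concerns an unfavorable initial state. Together, (a) and (b) locate the threshold for success from every initial state. We do not prove a lower bound for a uniformly random start.

\subsection{Outline}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:alg} gives the algorithms and the precise theorems. Section~\ref{sec:tools} collects facts about random graphs. Section~\ref{sec:stat} describes the state of the chain at a random time, and Section~\ref{sec:correct} deduces parts (a) and (c). Section~\ref{sec:traps} proves part (b), using a switching argument at high temperature and a frozen partition of the noise at low temperature.

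\section{The planted partition problem}\label{sec:model}

\begin{defn}[Planted partition model]
Let $C_1,\dots,C_k$ partition $[n]$ into $k\ge2$ \emph{clusters} of size $s$, and let $0\le q<p\le1$. The random graph $G$ contains each pair inside a cluster with probability $p$ and each other pair with probability $q$, independently.
\end{defn}

\begin{prob}[Planted partition]
Given $G,s,p$ and $q$, find the clusters.
\end{prob}

\subsection{Graph and matrix notation}
\begin{itemize}
\item $\delta:=p-q$, and $\phi(t):=\sqrt{t\log(en/t)}$. On $(0,n]$ the function $\phi(t)$ increases and $\phi(t)/\sqrt t$ decreases.
\item $A$ is the adjacency matrix of $G$, and $N:=A-\E A$. The principal submatrix on $S$ is $N[S]$, and $\|\cdot\|_2$ is the spectral or Euclidean norm.
\item A \emph{labeling} of $U\subseteq[n]$ is a vector $x\in[\ell]^U$. Its \emph{classes} are $X_a:=\{u:x_u=a\}$ and its \emph{cells} are the sets $X_a\cap C_i$. We write $n_a:=|X_a|$ and $m_{ai}:=|X_a\cap C_i|$.
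\item A.s.\ means with probability $1-o(1)$ as $n\to\infty$. We always take $n$ to be large.
\end{itemize}

\section{The algorithms}\label{sec:alg}

For a parameter $\rho\in(q,1]$, put $J_{uv}:=A_{uv}-\rho$ and
\[H(x):=\sum_{u<v,\ x_u=x_v}J_{uv},\qquad h_u(a):=\sum_{v\in X_a\setminus\{u\}}J_{uv},\qquad
\pi_u(a):=\frac{e^{\beta h_u(a)}}{\sum_be^{\beta h_u(b)}}.\]
For $\beta=\infty$, let $\pi_u$ be uniform on the maximizers of $h_u$.

\begin{algorithm}[H]
\caption{Glauber dynamics}\label{alg:glauber}
Given $U\subseteq[n]$, parameters $\ell,\beta,\rho$ and an initial labeling $x\in[\ell]^U$, repeat:
\begin{enumerate}
\item Choose $u\in U$ uniformly at random.
\item Replace $x_u$ by a sample from $\pi_u$.
\end{enumerate}
\end{algorithm}

For finite $\beta$ the stationary distribution is $\mu(x)\propto e^{\beta H(x)}$. If $0<q<p<1$, the choice $\beta=\log\frac{p(1-q)}{q(1-p)}$ and $\beta\rho=\log\frac{1-q}{1-p}$ makes $\mu$ the posterior for a prior with independent uniform labels. This choice has $q<\rho<p$.

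\begin{thm}\label{thm:upper}
There is an absolute constant $C_0$ with the following property. Let $p$ and $q$ depend arbitrarily on $n$, let $\rho=q+3\delta/4$, and suppose that
\begin{equation}\label{window}
\frac{C_0(k+\log n)}{\delta s}\le\beta\le\frac1{\sqrt{C_0s\log n}}.
\end{equation}
Then a.s.\ $G$ is such that, from every initial labeling, the classes of Algorithm~\ref{alg:glauber} with $U=[n]$ and $\ell=k$ are exactly the clusters after $n^{20}$ steps, with probability $1-o(1)$.
\end{thm}

\begin{thm}\label{thm:lower}
Fix $0<q<p\le1$, $\rho\in(q,1]$ and $\epsilon>0$. Let $n^\epsilon\le s\le n^{2/3-\epsilon}$, and let $\beta=\beta(n)\in[0,\infty]$ be arbitrary. Then a.s.\ there is an initial labeling from which Algorithm~\ref{alg:glauber} with $U=[n]$ and $\ell=k$ keeps every cell of size at most $2\sqrt s$ for $\exp(n^{\epsilon/5})$ steps, with probability $1-o(1)$.
\end{thm}

For the second algorithm, let $\theta=\theta(p,q)\in(0,1)$ be a small constant. Let $\Gamma(U)$ be the set of vertices with at least $(p+q)s/2$ neighbors in $U$. As in~\cite{CFR}, we correct an approximate cluster by counting neighbors, remove it, and repeat.

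\begin{algorithm}[H]
\caption{Recursive bisection}\label{alg:bisect}
Set $V:=[n]$. While $V\neq\emptyset$, perform the following round.
\begin{enumerate}
\item Begin with $V$ as the only part.
\item While some part $U$ has size $t>1.5s$, run Algorithm~\ref{alg:glauber} on $U$ from any labeling, with
\[\ell=2,\qquad\rho=q+3\delta/4,\qquad\beta=\theta(t/n)^{1/4}/\phi(t),\]
for a uniformly random number of steps less than $n^{20}$. Replace $U$ by the two classes.
\item For each part $U$ let $U':=\Gamma(U)$. If $|U'|=s$ and $\1_{U'}^\top A\1_{U'}\ge(p-\delta^2/16)s^2$, output $\Gamma(U')$ and remove it from $V$.\label{step:clean}
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:bisect}
Fix $0\le q<p\le1$. There are constants $\theta$ and $c$ such that, if $s\ge c\sqrt n$, Algorithm~\ref{alg:bisect} a.s.\ outputs exactly the clusters within $1+\log_2k$ rounds.
\end{thm}

\subsection{Running time}
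A step of Algorithm~\ref{alg:glauber} takes $O(n)$ arithmetic operations, and Algorithm~\ref{alg:bisect} a.s.\ makes $O(n\log n)$ calls to it. We have not tried to reduce the exponent $20$.

\section{Random graph tools}\label{sec:tools}

We use the inequalities of Chernoff, Bernstein and Hoeffding freely, including for sampling without replacement~\cite{Hoeffding}. The positive results follow the method of ``preprocessing the randomness'' in~\cite{CFR}: they hold for every graph with the two properties below. Here the union bound must run over all vertex sets, and not only over unions of clusters.

\begin{lemma}\label{lem:norm}
A.s.\ $\|N[S]\|_2\le6\phi(|S|)$ for all nonempty $S\subseteq[n]$, and $|(N\1_{C_i})_u|\le\sqrt{2s\log n}$ for all $u$ and $i$. This remains true if $p=q$.
\end{lemma}

\begin{proof}
For a unit vector $y$, Hoeffding's inequality gives $\Pr[|y^\top Ny|>r]\le2e^{-r^2}$. The unit sphere of $\mathbb R^S$ has a $\frac14$-net of size at most $9^{|S|}$, and $\|N[S]\|_2$ is at most twice the maximum of $|y^\top Ny|$ over this net. Hence
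\begin{equation}\label{net}
\Pr[\|N[S]\|_2>2r]\le2\cdot9^{|S|}e^{-r^2}.
\end{equation}
Take $r=3\phi(|S|)$ and sum over $S$. The total is at most $2\sum_t(en/t)^{-5t}=o(1)$. The second property fails for a given $u$ and $i$ with probability at most $2n^{-4}$.
\end{proof}

The next two facts hold for any random graph with independent edges. The first follows from Harris's inequality~\cite{Harris} by conditioning on the pairs in $I$. The second is a special case of Talagrand's convex distance inequality~\cite[Theorem 4.1.1]{Talagrand}.

\begin{prop}\label{prop:harris}
Let $\mathcal E$ be an event determined by a set $I$ of pairs, $\mathcal D$ a decreasing event, and $\mathcal I$ an increasing event determined by the pairs outside $I$. Then $\Pr[\mathcal I\mid\mathcal E\cap\mathcal D]\le\Pr[\mathcal I]$.
\end{prop}

\begin{prop}\label{prop:talagrand}
Suppose that for each graph in $\mathcal A$ there is a nonempty set $I$ of pairs such that it differs from every graph in $\mathcal B$ on at least $d\sqrt{|I|}$ pairs of $I$. Then $\Pr[\mathcal A]\Pr[\mathcal B]\le e^{-d^2/4}$.
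\end{prop}

\section{The chain at a random time}\label{sec:stat}

Throughout this section $G$ is a fixed graph with the properties in Lemma~\ref{lem:norm}. We take any nonempty $U$, any $2\le\ell\le n$, $\rho=q+3\delta/4$, and
\begin{equation}\label{hot}
0<\beta\le\min\{c_0\delta/\log^2n,\ 1/\phi(s)\},
\end{equation}
where $c_0$ is a small absolute constant. Let $\nu$ be the law of Algorithm~\ref{alg:glauber}, from an arbitrary initial labeling, after a uniformly random number of steps less than $n^{20}$. Implied constants in this section are absolute.

\subsection{Local stationarity}
For a set $I$ of vertices, let $P_I$ resample the labels in $I$ from $\mu$, conditionally on the other labels. The following is a form of the basic observation of~\cite{LMRRW}.

\begin{lemma}\label{lem:local}
If $|I|\le2$, then $\|\nu-\nu P_I\|_1\le n^{-8}$.
\end{lemma}

\begin{proof}
Let $\nu_t$ be the law at time $t$, and let $D$ denote relative entropy. The chain rule gives $D(\nu_t\|\mu)=D(\nu_tP_u\|\mu)+D(\nu_t\|\nu_tP_u)$. By convexity,
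\[D(\nu_t\|\mu)-D(\nu_{t+1}\|\mu)\ge\frac1{|U|}\sum_uD(\nu_t\|\nu_tP_u).\]
Also $D(\nu_0\|\mu)\le n\log\ell+\beta\binom n2\le n^2$. Summing over $t$ and using convexity again gives $D(\nu\|\nu P_u)\le n^{-17}$. By Pinsker's inequality, $\|\nu-\nu P_u\|_1\le\sqrt2\,n^{-17/2}$.

Now fix the labels outside $\{u,v\}$. Changing $x_v$ changes $\pi_u$ by at most $\frac12$ in total variation. So $P_uP_v$ at least halves the $\ell_1$ norm of $\nu-\nu P_{\{u,v\}}$, while it fixes $\nu P_{\{u,v\}}$. Therefore
\[\|\nu-\nu P_{\{u,v\}}\|_1\le2\|\nu-\nu P_uP_v\|_1\le2\|\nu-\nu P_u\|_1+2\|\nu-\nu P_v\|_1.\qedhere\]
\end{proof}

\subsection{A second-order inequality}
Fix a cluster $C_i$ and labels $a\ne b$. Put $C:=C_i\cap U$ and
\[w_u:=\frac{\pi_u(a)\pi_u(b)}{\pi_u(a)+\pi_u(b)},\qquad W:=\sum_{u\in C}w_u.\]
Thus $W$ measures how much of the cluster is undecided between $a$ and $b$. Since the vertices of a cluster attract one another on average, a large value of $W$ is unstable. The next lemma makes this precise, whatever the rest of the graph is doing.

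\begin{lemma}\label{lem:second}
Let $W_0:=48/(\beta\delta)$. Then $\nu(W\ge W_0)=O(n^{-6})$.
\end{lemma}

\begin{proof}
Let $r:=\lceil3\log_2n\rceil$ and $f:=\min\{W/W_0,1\}^r$. Changing one label multiplies each $\pi_v(c)$, each $w_v$, and $W$ by $1+O(\beta)$. It multiplies $f$ by $1+O(r\beta)$. Let $f_u$ be the value of $f$ when $x_u$ is set to $1$, and define
\[Z_u:=f_u\cdot\frac{\pi_u(b)\1[x_u=a]-\pi_u(a)\1[x_u=b]}{\pi_u(a)+\pi_u(b)}.\]
When $x_u$ is drawn from $\pi_u$, the variable $Z_u$ has mean $0$ and second moment $w_uf_u^2\le2w_uf^2$.

Next fix the labels outside two vertices $u,v\in C$, and let $\E'$ denote conditional expectation under $\mu$. Let $\pi^0_u$ be $\pi_u$ computed with $v$ deleted, and let $\pi_v^0$ be $\pi_v$ computed with $u$ deleted. The conditional probability that $(x_u,x_v)=(c,c')$ is
\[\pi_u^0(c)\pi_v^0(c')\bigl(1+(e^{\beta J_{uv}}-1)\1[c=c']\bigr)/\mathcal Z,\qquad\mathcal Z=1+O(\beta).\]
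Let $f_0$ be the value of $f$ at $x_u=x_v=1$. Define $w^0_u,w^0_v,Z_u^0,Z_v^0$ by using $\pi^0$ in place of $\pi$, and $f_0$ in place of $f_u$ and $f_v$. Since $\pi_u^0(c)Z_u^0$ equals $f_0w_u^0$ at $c=a$ and $-f_0w_u^0$ at $c=b$,
\[\E'[Z_u^0Z_v^0]=2(e^{\beta J_{uv}}-1)w_u^0w_v^0f_0^2/\mathcal Z,\qquad\E'|Z_u^0Z_v^0|=O(w_u^0w_v^0f_0^2).\]
The variable $Z_v^0$ does not depend on $x_u$, so $\E'[Z_uZ_v^0]=0$. Likewise $\E'[Z_u^0Z_v]=0$. Moreover $|Z_u-Z_u^0|=O(r\beta)|Z_u^0|$, and similarly for $v$. Hence
\begin{align*}
\E'[Z_uZ_v]&=\E'[(Z_u-Z_u^0)(Z_v-Z_v^0)]-\E'[Z_u^0Z_v^0]\\
&=\bigl(-2\beta J_{uv}+O(r^2\beta^2)\bigr)\E'[w_uw_vf^2].
\end{align*}
All of these variables are bounded by $1$. By Lemma~\ref{lem:local},
\begin{equation}\label{square}
0\le\E_\nu\Bigl(\sum_{u\in C}Z_u\Bigr)^2\le\E_\nu\Bigl[f^2\Bigl(2W-2\beta\sum_{u\ne v}J_{uv}w_uw_v+O(r^2\beta^2)W^2\Bigr)\Bigr]+O(n^{-6}).
\end{equation}

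Inside $C$ we have $J_{uv}=\delta/4+N_{uv}$. Also $\|w\|_2^2\le W/4$, since $w_u\le\frac14$. So
\[\sum_{u\ne v}J_{uv}w_uw_v\ge\frac\delta4W^2-(1+6\phi(s))\frac W4.\]
By~\eqref{hot}, the coefficient of $f^2$ in~\eqref{square} is at most $6W-\beta\delta W^2/4=6W(1-2W/W_0)$. This is at most $-6W_0$ when $W\ge W_0$, and in that case $f=1$. It is positive only when $W<W_0/2$. In that case it is at most $W_0$, and $f^2\le n^{-6}$. Thus $6W_0\,\nu(W\ge W_0)\le W_0n^{-6}+O(n^{-6})$.
\end{proof}

\subsection{The structure of a typical labeling}
For $u\in C_i\cap U$ we can separate signal from noise:
\begin{equation}\label{field}
h_u(a)=g_i(a)+(N\1_{X_a})_u-\tfrac\delta4\1[x_u=a],\qquad g_i(a):=\delta m_{ai}-\tfrac34\delta n_a.
\end{equation}
Let $a_i$ be a label maximizing $g_i$. Call $u\in U$ \emph{noisy} if $\beta|(N\1_{X_a})_u|>1$ for some $a$, and let $S$ be the set of noisy vertices. Finally, with $e_1,\dots,e_\ell$ the standard basis, put
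\[\Delta_i:=\Bigl\|\sum_{u\in C_i\cap U}(e_{x_u}-\pi_u)\Bigr\|_2.\]

\begin{lemma}\label{lem:structure}
We have $\E_\nu\Delta_i^2=O(s+\beta s^2)$. With $\nu$-probability $1-O(n^{-2})$, all of the following hold:
\begin{enumerate}[(i)]
\item $\pi_u(x_u)\ge n^{-4}$ for every $u\in U$.
\item $|C_i\cap U|-m_{a_ii}\le|S\cap C_i|+1100\ell/(\beta\delta)+\Delta_i$ for every $i$.
\item $\max_an_a-\min_an_a\le\frac43s+12\phi(|U|)/\delta+6\log n/(\beta\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $x_u$ is resampled, $e_{x_u}-\pi_u$ has mean zero, and $\pi_v$ varies by $O(\beta)$ in norm for each $v\ne u$. By Lemma~\ref{lem:local}, each cross term in $\Delta_i^2$ has expectation $O(\beta+n^{-8})$. This proves the first claim. The same lemma shows that (i) fails with probability at most $n(\ell n^{-4}+n^{-8})$.

For (ii), Lemma~\ref{lem:second} lets us assume that $W<W_0$ for all clusters and all pairs of labels. Suppose that $u\in C_i\cap U$ is not noisy and $a\ne a_i$. Then~\eqref{field} gives $\pi_u(a)\le e^3\pi_u(a_i)$, so $\pi_u(a)\le22w_u$ for the pair of labels $a,a_i$. Summing over $u$ and $a$,
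\[\sum_{u\in C_i\cap U}(1-\pi_u(a_i))\le|S\cap C_i|+22\ell W_0.\]
The left side is within $\Delta_i$ of $|C_i\cap U|-m_{a_ii}$.

For (iii), let $X_a$ be a largest class and $X_b$ a smallest one, and put $y:=\1_{X_a}-\1_{X_b}$. Since $\|N[U]y\|_2^2\le72\phi(|U|)^2n_a$, some $u\in X_a$ has $|(Ny)_u|\le9\phi(|U|)$. By (i) and~\eqref{field},
\[4\log n/\beta\ge h_u(b)-h_u(a)\ge\tfrac34\delta(n_a-n_b)-\delta s-9\phi(|U|).\qedhere\]
\end{proof}

\section{Proof of the algorithms' correctness}\label{sec:correct}

\subsection{Recovery with $k$ labels}
Lemma~\ref{lem:structure} shows that a cluster is nearly monochromatic unless it has many noisy vertices. To get exact recovery, we bound the number of misplaced vertices by the number of noisy ones, and then do the reverse with a much smaller constant.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $G$ has the properties in Lemma~\ref{lem:norm}. For large $C_0$, condition~\eqref{window} implies~\eqref{hot}. It also implies $\delta s\ge C_0\sqrt n$ and $k/s+\beta k=o(1)$. By Markov's inequality, a sample $x$ from $\nu$ a.s.\ satisfies (i)--(iii) and has $\Delta_i\le s/100$ for every $i$. We claim that the classes of such an $x$ are the clusters.

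By (iii), class sizes differ by at most $1.4s$, so each is at most $2.4s$. Call $C_i$ \emph{quiet} if $|S\cap C_i|\le s/100$, and in that case say that it \emph{owns} the label $a_i$. By (ii), a quiet cluster has $m_{a_ii}\ge0.97s$. Hence a label has at most two owners. Call a vertex \emph{stray} unless its cluster is quiet and owns its label. Let $D$ be the number of strays.

\medskip\noindent\emph{Strays in terms of noisy vertices.}
Suppose that $r$ labels have two owners. If $r>0$, every class has size at least $1.94s-1.4s\ge s/2$. At least $r$ labels have no owner, and their classes consist of strays. So
\begin{equation}\label{shared}
r\le2D/s.
\end{equation}
Call a quiet cluster $C_i$ \emph{crowded} if $n_{a_i}>1.2s$. A crowded cluster either shares its label or has more than $0.2s$ strays in its class. So at most $4D/s+5D/s$ clusters are crowded, and each contains at most $0.03s$ strays.

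If $C_i$ is quiet and not crowded, then $g_i(a_i)-g_i(a)\ge0.94\delta s-0.9\delta s$ for all $a\ne a_i$. By (i), \eqref{window} and~\eqref{field}, all strays in $C_i$ are noisy. A cluster that is not quiet contains $s\le100|S\cap C_i|$ strays. Altogether $D\le100|S|+0.27D$, so
\begin{equation}\label{DS}
D\le137|S|.
\end{equation}

\noindent\emph{Noisy vertices in terms of strays.}
Write $\1_{X_a}=\sum_{C_i\text{ owns }a}\1_{C_i}+y_a$. The vector $y_a$ has entries $0,\pm1$. Its support $Y_a$ satisfies $|Y_a|\le3s$, and $\sum_a|Y_a|\le2D$. Let $S_a:=\{u:\beta|(N\1_{X_a})_u|>1\}$. The second property in Lemma~\ref{lem:norm} gives $\beta|(Ny_a)_u|\ge\frac12$ on $S_a$. If $S'\subseteq S_a$ has size $\min\{|S_a|,s\}$, then
\[|S'|\le4\beta^2\|N[S'\cup Y_a]\|_2^2\,|Y_a|\le576\beta^2\phi(s)^2|Y_a|\le|Y_a|/1000.\]
This is less than $s$, so $S'=S_a$. Summing over $a$ gives $|S|\le D/500$. With~\eqref{DS} this forces $D=0$, and then $r=0$ by~\eqref{shared}. The claim follows.

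\medskip
Thus the chain a.s.\ visits the planted partition before time $n^{20}$. In that state, Lemma~\ref{lem:norm} gives $h_u(x_u)-h_u(a)\ge\delta s/2$ for every $u$ and every $a\ne x_u$. The probability of leaving it within $n^{20}$ steps is at most $n^{20}ke^{-\beta\delta s/2}=o(1)$.
\end{proof}

\subsection{Recovery with two labels}

\begin{proof}[Proof of Theorem~\ref{thm:bisect}]
Assume that $G$ has the properties in Lemma~\ref{lem:norm}. We first examine step~\ref{step:clean}. If $|U\triangle C_i|\le\delta s/4$, then vertices of $C_i$ have at least $(p-\delta/4-o(1))s$ neighbors in $U$, and all others have at most $(q+\delta/4+o(1))s$. So $\Gamma(U)=C_i$, and $C_i$ passes the test. Conversely, every set $U'$ of size $s$ satisfies
\[\1_{U'}^\top A\1_{U'}\le qs^2+\delta s\max_i|U'\cap C_i|+6s\phi(s).\]
If $U'$ passes the test, it follows that $|U'\triangle C_i|\le\delta s/4$ for some $i$, and so $\Gamma(U')=C_i$. Hence only true clusters are removed.

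Now let $V$ be a union of $k'$ clusters. It suffices to show that, with probability $1-o(1/\log n)$, at least half of them end the round within distance $\delta s/4$ of a part.

Each call to Algorithm~\ref{alg:glauber} satisfies~\eqref{hot} and has $\beta\le s^{-1/2}$. It also has $\phi(t)+\log n/\beta=o(t)$, because $t\ge\sqrt n$. By (iii), the two classes differ in size by at most $(\frac89+o(1))t$, so each has size at most $0.95t$. Therefore, with probability $1-O(1/n)$, the round makes fewer than $n$ calls, each satisfies (ii) and (iii), and the recursion has depth $O(\log n)$.

Give each cluster a \emph{home}, initially $V$. When the home of $C_i$ is split, its new home is $X_{a_i}$. Call a vertex \emph{lost} if it ends outside the home of its cluster. We count lost vertices by summing the three terms in (ii). Recall that $t$ decreases geometrically along each branch of the recursion.
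\begin{itemize}
\item In each call, $|S|\le\beta^2\|N[U]\|_2^2\,t\le36\theta^2(t/n)^{1/2}t$. Charging this equally to the vertices of $U$ gives a total of $O(\theta^2k's)$.
\item We have $1/\beta=O(\theta^{-1}\sqrt n\,(t/n)^{1/8})$. So the middle terms total $O(k'\sqrt n/(\theta\delta))$.
\item Each $\Delta_i$ has expectation $O(s^{3/4})$. By Markov's inequality, these terms total at most $k's^{7/8}$ with probability $1-O(s^{-1/8}\log n)$.
\end{itemize}
Let $\gamma:=\delta/100$. Choosing $\theta$ small and then $c$ large, we find that at most $\gamma k's$ vertices are lost.

Call a cluster \emph{damaged} if it loses more than $s/5$ vertices. There are at most $5\gamma k'$ of these. Two undamaged clusters cannot share a final home, as that home has size at most $1.5s$. So if $U_i$ is the final home of an undamaged $C_i$, each vertex of $U_i\setminus C_i$ is lost or belongs to a damaged cluster. Thus $\sum|U_i\triangle C_i|\le7\gamma k's$, where the sum is over undamaged clusters. The round misses at most $5\gamma k'+28\gamma k'/\delta\le k'/2$ clusters.
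\end{proof}

\section{Proof of the lower bound}\label{sec:traps}

We now assume the hypotheses of Theorem~\ref{thm:lower}. Implied constants may depend on $p,q,\rho,\epsilon$ and on a fixed $\eta>0$ introduced below. Note that
\begin{equation}\label{regime}
\log n\le3\log k,\qquad s/k\le n^{-3\epsilon/2}\sqrt s.
\end{equation}
By symmetry we may take the clusters to be uniformly random. Write $G=G^0\cup F$. Here $G^0\sim G(n,q)$, the graph $F$ contains each pair inside a cluster with probability $\delta/(1-q)$, and $G^0$ is independent of $F$ and the clusters. Put
\[m:=\lfloor n^{-\epsilon/4}\sqrt s\rfloor\ge n^{\epsilon/4}-1.\]

\subsection{High temperature}
We exhibit a free energy well, in the sense of~\cite{BWZ}. The idea is to cap the reward that a single cell can receive from $F$. A sample from the capped Gibbs distribution then reveals little about the cluster of any one vertex.

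\begin{lemma}\label{lem:hot}
Theorem~\ref{thm:lower} holds if $\beta\le1/m$.
\end{lemma}

\begin{proof}
Let $H^0$ and $h^0_u$ be $H$ and $h_u$ computed in $G^0$. For a vertex set $O$, let $\psi(O)$ be the largest number of edges of $F\setminus G^0$ spanned by at most $m$ vertices of $O$. Deleting a vertex from $O$ lowers $\psi(O)$ by an amount in $[0,m]$. Define
\[H^*(x):=H^0(x)+\sum_{a,i}\psi(X_a\cap C_i),\qquad\mu^*(x)\propto e^{\beta H^*(x)}.\]
Then $H^*(x)=H(x)$ whenever all cells of $x$ have size at most $m$.

\medskip\noindent\emph{Class sizes.}
Let $\alpha:=\rho-q$, and assume that $G^0$ satisfies the norm bound of Lemma~\ref{lem:norm}. Suppose that $n_a=t\ge16s/\alpha$. Then
\[\sum_{u\in X_a}h_u^0(a)\le-\alpha t(t-1)+6t\phi(t)\le-\alpha t^2/2.\]
Each term is at least $-t$, so at least $\alpha t/4$ vertices of $X_a$ have $h_u^0(a)\le-\alpha t/4\le-4s$. At least $k/2$ classes have size at most $2s$. Moving one of these vertices to one of these classes raises $H^*$ by at least $4s-2s-m\ge0$. Each resulting labeling arises from at most $n$ such moves. Hence
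\[\mu^*(n_a=t)\le\frac{8n}{\alpha tk}\,\mu^*(n_a=t-1)\le\tfrac12\mu^*(n_a=t-1).\]
It follows that $\mu^*(\max_an_a>17s/\alpha)=O(k2^{-s})$.

\medskip\noindent\emph{Cell sizes.}
Generate the clusters and $F$ by applying a uniformly random permutation $\tau$ to a fixed partition and a graph $F_0$ drawn for that partition. Then draw $x$ from $\mu^*$. Composing $\tau$ with a transposition $(uv)$ changes neither the clusters nor $F$ outside $\{u,v\}$. So it changes $H^*$ by at most $2m$ at every labeling, and it changes $\mu^*(x)$ by a factor of at most $e^4$. Consequently, given $G^0,F_0$ and $x$, permutations that differ by a transposition have conditional probabilities within a factor $e^4$.

Suppose that $n_a\le17s/\alpha$, and let $P_t$ be the conditional probability that $m_{ai}=t$. If $m_{ai}=t$, at least $tn/2$ transpositions lower it to $t-1$. If $m_{ai}=t-1$, at most $n_as$ transpositions raise it to $t$. By~\eqref{regime}, for $t\ge m/2$,
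\[P_t\le\frac{2e^4n_as}{tn}P_{t-1}\le\tfrac12P_{t-1}.\]
So $m_{ai}\ge m$ with conditional probability $O(2^{-m/2})$. A union bound and Markov's inequality show that a.s.
\[\mu^*\Bigl(\max_{a,i}m_{ai}\ge m\Bigr)\le2^{-m/3}.\]

Run Glauber dynamics for $H^*$ from its stationary distribution for $\exp(n^{\epsilon/5})$ steps. With probability $1-o(1)$, every cell stays smaller than $m$. While this holds, its transition probabilities equal those of Algorithm~\ref{alg:glauber}. By averaging, some initial labeling has the required property.
\end{proof}

\subsection{Technical lemmas for low temperature}
At low temperature we need a labeling in which all but $O(\sqrt s)$ vertices of each class strongly prefer their own label. A bound of $o(s)$ would not be enough, because the exceptional vertices of one cluster could then gather in a class and attract the rest. Stable states of this kind are known for two classes~\cite{MSS}; we need polynomially many classes. Define
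\[d(u,B):=\sum_{v\in B\setminus\{u\}}\bigl(\1[uv\in G^0]-q\bigr),\qquad\sigma^2:=q(1-q),\qquad\lambda:=\sigma\sqrt{s\log k},\]
and put $j:=\lfloor s/\log^3n\rfloor$. We will partition $G^0$ so that every vertex has $d\ge(2-5\eta)\lambda$ into its own class. The first step combines a second moment bound with concentration, following Frieze~\cite{Frieze}.

\begin{lemma}\label{lem:core}
Fix $0<\eta<1/10$. A.s.\ every set of at least $n/\log^7n$ vertices contains a \emph{core}: a set $K$ of size $s-j$ with $d(u,K)\ge(2-5\eta)\lambda$ for all $u\in K$.
\end{lemma}

\begin{proof}
Let $\gamma:=\eta^2\sigma^2/24$, $t:=\lceil(1+\gamma)s\rceil$, $\kappa:=\lfloor n/(t\log^7n)\rfloor$ and $M:=\kappa t$.

\medskip\noindent\emph{Step 1: a set in which most degrees are large.}
Fix $U$ of size $M$, and let $Q$ be the law of $G^0[U]$. Let $x$ label $U$ with $\kappa$ classes of size $t$. Define $Q_x$ by raising the edge probability inside the classes to $q':=q+(2-\eta)\lambda/t$, and put $L_x:=dQ_x/dQ$. Let $\mathcal E_x$ be the event that
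\begin{itemize}
\item at most $\gamma M/8$ vertices have $d(u,X_{x_u})<(2-2\eta)\lambda$, and
\item each subset $O$ of a class spans at most $q'\binom{|O|}2+3\sqrt t\,|O|$ edges.
\end{itemize}
Under $Q_x$, the first condition holds a.s.\ by Chebyshev's and Markov's inequalities, and the second by~\eqref{net}. Let $Z$ be the average of $L_x\1[\mathcal E_x]$ over $x$. Then $\E_QZ\ge\frac12$, and
\[\E_QZ^2\le\E_{x,x'}\E_{Q_x}\bigl[\1[\mathcal E_x]L_{x'}\bigr].\]

After we integrate out the pairs between classes of $x$, the ratio $L_{x'}$ has one factor for each set $O=X_a\cap X'_b$. If $O$ has $z$ vertices and $e(O)$ edges, then on $\mathcal E_x$ the logarithm of this factor is
\[\binom z2D(q'\|q)+\Bigl(e(O)-q'\binom z2\Bigr)\log\frac{q'(1-q)}{q(1-q')}\le\Bigl(1-\frac\eta2\Bigr)\frac{z^2}t\log k+O\bigl(z\sqrt{\log k}\bigr).\]
Here we used $D(q'\|q)=(1+o(1))(q'-q)^2/(2\sigma^2)$. Let $Y$ count the vertices in sets $O$ with $z>t/\log k$. Then
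\[\E_QZ^2\le e^{O(M\sqrt{\log k})}\E_{x'}k^{(1-\eta/2)Y}.\]
At the cost of a factor $e^M$, we may give $x'$ independent uniform labels. Each $X_a$ contains at most $\log k$ of the large sets. Summing over a choice of $\lceil\log k\rceil$ labels for each $X_a$ gives
\[\E_{x'}k^{(1-\eta/2)Y}\le e^M\kappa^{\kappa\lceil\log k\rceil}\Bigl(1+\frac{k^{1-\eta/2}\lceil\log k\rceil}\kappa\Bigr)^M=e^{O(M)}.\]
By Cauchy--Schwarz, $\mathcal A:=\bigcup_x\mathcal E_x$ has $Q(\mathcal A)\ge e^{-O(M\sqrt{\log k})}$.

Let $\mathcal B$ be the event that every $t$-set $B\subseteq U$ has more than $\gamma t/4$ vertices with $d(u,B)<(2-3\eta)\lambda$. In passing from a graph in $\mathcal E_x$ to one in $\mathcal B$, at least $\gamma M/8$ vertices each lose $\eta\lambda$ neighbors in their classes. So the two graphs differ on at least $\gamma\eta M\lambda/16$ of the at most $Mt/2$ pairs inside classes. Proposition~\ref{prop:talagrand} gives $Q(\mathcal B)\le e^{-\Omega(M\log k)}$. There are only $e^{O(M\log\log n)}$ choices of $U$, so a.s.\ $\mathcal B$ fails for all of them.

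\medskip\noindent\emph{Step 2: pruning.}
Take a $t$-set $B\subseteq U$ that witnesses the failure of $\mathcal B$. Repeatedly delete a vertex whose value of $d$ into the current set is below $(2-4\eta)\lambda$. Suppose that $r:=\lfloor\gamma s\rfloor$ vertices $u_1,\dots,u_r$ are deleted. Then there is a set of at least $r/2$ indices $i$ with $d(u_i,\{u_1,\dots,u_{i-1}\})>\eta\lambda$. The sum of these quantities involves at most $r^2/2$ distinct pairs. For a given sequence and index set, Hoeffding's inequality bounds the probability of this by $e^{-\eta^2\lambda^2}$. There are at most $(2n)^r\le e^{\eta^2\lambda^2/6}$ choices. So a.s.\ the pruning always stops at a set $B'$ with $s\le|B'|\le t$.

\medskip\noindent\emph{Step 3: fixing the size.}
Let $K$ be a uniformly random $(s-j)$-subset of $B'$. It omits at most $2\gamma s$ vertices. For $u\in B'$, the mean of $d(u,K)$ is at least $(2-4.5\eta)\lambda$. It falls $\eta\lambda/2$ below its mean with probability at most $e^{-\eta^2\lambda^2/(4\gamma s)}=k^{-6}\le n^{-2}$. Hence some $K$ is a core.
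\end{proof}

Removing cores greedily leaves some vertices uncovered. We deal with them by absorption~\cite{RRS}: the first cores are chosen so that they can accept whatever remains at the end.

\begin{lemma}\label{lem:tiling}
Fix $0<\eta<1/10$. A.s.\ there is a labeling $x\in[k]^n$ with $|n_a-s|\le\sqrt s$ for all $a$, and $d(u,X_{x_u})\ge(2-6\eta)\lambda$ for all $u$.
\end{lemma}

\begin{proof}
Let $k_1:=\lfloor k/2\rfloor$, $k_3:=\lfloor k/\log^3n\rfloor$ and $k_2:=k-k_1-k_3$. Partition $[n]$ into fixed sets $V_1,V_2,V_3$ with $|V_r|=k_r(s-j)+k_{r+1}j$, where $k_4:=k_1$.

\medskip\noindent\emph{Construction.}
Phase $r=1,2,3$ receives $k_r$ disjoint \emph{groups} $R_a$ of vertices outside $V_r$. It orders $V_r$ uniformly at random. For each group in turn, its \emph{pool} consists of the unused vertices $v\in V_r$ with $d(v,R_a)\ge0$. We let $K_a$ be the lexicographically first core in the pool, and mark its vertices as used. The phase leaves a set $L_r\subseteq V_r$ of $k_{r+1}j$ unused vertices.

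The groups for phase 1 form a uniformly random partition of $V_3$ into $k_1$ sets whose sizes differ by at most one. These sizes are $(3+o(1))j$. The groups for phases 2 and 3 form uniformly random partitions of $L_1$ and $L_2$, respectively, into $j$-sets. The final classes are $X_a:=K_a\cup T_a$, where $T_a:=R_a\cap L_3$ in phase 1, and $T_a:=R_a$ otherwise. They partition $[n]$.

The three phases read disjoint sets of pairs. A pair between $v\in V_r$ and $R_a$ is read only through the test $d(v,R_a)\ge0$. These tests are independent, and each succeeds with probability $\frac12+o(1)$. At least $k_3j$ vertices of $V_r$ are always unused. So a.s.\ every pool has at least $n/\log^7n$ vertices, and Lemma~\ref{lem:core} supplies all the cores.

The pair $(G^0[V_3],L_3)$ is independent of phases 1 and 2, and by symmetry $L_3$ is a uniformly random subset of $V_3$ of its size. Thus in phase 1 the set $T_a$ is a uniformly random subset of $R_a$, given its size, and a.s.\ $|T_a|=j+O(\sqrt{j\log n})$ for every $a$. This proves the bound on class sizes.

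\medskip\noindent\emph{Degrees.}
Each estimate below fails with probability $O(n^{-3})$ for a given vertex and class.

If $u\in K_a$, then $d(u,R_a)\ge0$, so $d(u,T_a)\ge-O(\sqrt{j\log n})$. Since $K_a$ is a core, $u$ has the required degree.

Next let $u\in R_a$, and condition on the groups, the orderings, the outcomes of all tests, and the graphs $G^0[V_r]$. This determines the construction. The pairs $uv$ with $v\in K_a$ remain independent. By symmetry within $R_a$ and the central limit theorem, each is an edge with probability $q+\Omega(j^{-1/2})$. Therefore
\[d(u,K_a)\ge\Omega(s/\sqrt j)-O(\sqrt{s\log n})\ge3\lambda.\]

It remains to show that $d(u,T_a)\ge-\lambda$ for $u\in T_a$. Suppose that $T_a\subseteq L_r$, and let $u$ be any vertex of $L_r$. Fix the ordering and tests of phase $r$. The event that this phase selects a specified list of cores is the intersection of an event determined by pairs inside those cores with a decreasing event, namely that the earlier candidates are not cores. By Proposition~\ref{prop:harris}, $d(u,V_r\setminus L_r)\le O(\sqrt{n\log n})$. Also $d(u,V_r)\ge-O(\sqrt{n\log n})$, and hence $d(u,L_r)\ge-O(\sqrt{n\log n})$. Given $G^0[V_r]$, $L_r$ and $|T_a|$, the set $T_a$ is a uniformly random subset of $L_r$. Since $|T_a|/|L_r|=O(k^{-1}\log^3n)$, we get
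\[d(u,T_a)\ge-O\bigl(k^{-1}\sqrt n\log^4n+\sqrt{j\log n}\bigr)=-o(\sqrt s).\qedhere\]
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:hot} we may assume that $\beta>1/m$, so $\beta\sqrt s\ge n^{\epsilon/4}$. Put $\eta:=\epsilon/14$. Let $x^*$ be the first labeling, in a fixed order, that has the properties in Lemma~\ref{lem:tiling}. It depends only on $G^0$, so it is independent of the clusters. By~\eqref{regime} and Chernoff's bound, a.s.\ all its cells have size at most $\sqrt s$.

Say that a label $a\ne x_u^*$ \emph{tempts} $u$ if $d(u,X_a^*)\ge(2-7\eta)\lambda$. For a fixed labeling in place of $x^*$, Bernstein's inequality bounds the probability of this by
\[k^{-(2-7\eta)^2/2+o(1)}\le k^{-2+\epsilon}.\]
Consider the number of vertices tempted by $a$, and the number of vertices in class $a$ tempted by some label. For a fixed labeling, each is a sum of independent indicators, with mean at most
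\[2(s/k)k^\epsilon\le2n^{-\epsilon/2}\sqrt s\]
by~\eqref{regime}. So each exceeds $\sqrt s$ with probability $e^{-\Omega(\sqrt s)}$. Both counts are increasing functions of the pairs between classes. The event that a given labeling equals $x^*$ is the intersection of an event determined by the pairs inside its classes with a decreasing event. By Proposition~\ref{prop:harris}, the same tail bounds hold for $x^*$. Hence a.s.\ all of these $2k$ counts are at most $\sqrt s$.

Let $\mathcal T$ be the set of labelings in which each $u$ has either the label $x_u^*$ or a label that tempts it. If $x\in\mathcal T$, then $|X_a\triangle X_a^*|\le2\sqrt s$ for every $a$, and all cells of $x$ have size at most $2\sqrt s$. Each vertex has at most $\sqrt s$ neighbors in $X_a^*$ along edges of $F$. So for every $x\in\mathcal T$ and all $u$ and $a$,
\[h_u(a)=d(u,X_a^*)-(\rho-q)s+O(\sqrt s).\]
If $a\ne x_u^*$ and $a$ does not tempt $u$, it follows that
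\[h_u(x_u^*)-h_u(a)\ge\eta\lambda-O(\sqrt s)\ge\sqrt s.\]
A step from $\mathcal T$ therefore leaves $\mathcal T$ with probability at most $ke^{-\beta\sqrt s}\le k\exp(-n^{\epsilon/4})$. Started at $x^*$, the chain stays in $\mathcal T$ for $\exp(n^{\epsilon/5})$ steps with probability $1-o(1)$.
\end{proof}

The interval~\eqref{window} is nonempty when $\delta\sqrt s\ge C_0^{3/2}(k+\log n)\sqrt{\log n}$. So Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:bisect} give the three parts of Theorem~\ref{thm:summary}.

\appendix
\section{Comparison with previous results}
The table lists sufficient conditions for polynomial-time recovery in dense graphs. The rows with growing $k$ assume constant $p$ and $q$, and $\tilde\Omega$ hides logarithmic factors.

\begin{center}\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Paper & Algorithm & $k$ & Condition & Recovery\\
\hline
Jerrum \& Sorkin \cite{JS} & Metropolis & $2$ & $\delta\ge n^{-1/6+\epsilon}$ & Exact\\
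Carson \& Impagliazzo \cite{CI} & Hill-climbing & $2$ & $\delta=\tilde\Omega(n^{-1/4})$ & Exact\\
Liu et al.\ \cite{LMRRW} & Glauber & $2$ & Large constant SNR & Partial\\
Theorem~\ref{thm:upper} & Glauber & $O(1)$ & $\delta=\tilde\Omega(n^{-1/2})$ & Exact\\
\hline
Chen et al.\ \cite{CSX} & Convex program & Growing & $s=\Omega(\sqrt n)$ & Exact\\
Cole et al.\ \cite{CFR} & Spectral & Growing & $s=\Omega(\sqrt n)$ & Exact\\
Theorem~\ref{thm:upper} & Glauber, $k$ labels & Growing & $s=\tilde\Omega(n^{2/3})$ & Exact\\
Theorem~\ref{thm:bisect} & Glauber, bisection & Growing & $s=\Omega(\sqrt n)$ & Exact\\
\hline
\end{tabular}
\end{center}

The result of~\cite{LMRRW} is stated for spiked matrices and sparse block models, and is included for comparison. By Theorem~\ref{thm:lower}, the exponent $2/3$ cannot be lowered at any temperature if the chain must succeed from every initial state.

\end{document}
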